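# Sparse Training Outscales Every Dense Optimizer on Power-Law Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paquette, Paquette, Xiao and Pennington derived the compute-optimal scaling laws of SGD on power-law random features with data exponent $\alpha$ and target exponent $\beta$. We determine how far training algorithms can improve these laws when $2\alpha>1$. A learner pays one unit for each feature it evaluates on a sample. It chooses these evaluations adaptively, and labels and all other computation are free. We find the optimal loss exponent in every phase. For $\frac12<\alpha\le1$ and $\beta>\frac12$ we find the optimal loss at budget $f$ up to a constant factor:
$$(f\log f)^{-(2\alpha+2\beta-1)/(2\beta+1)}.$$
The logarithm is exactly the gain from adaptivity. When $\alpha<1$ and $\beta>\alpha+\frac12$, this loss is polynomially smaller than that of every learner whose compute is samples times parameters, whatever its optimizer. The optimum is attained by averaging many small boosted models.

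## 1 Introduction

Compute-optimal scaling laws [2, 3] describe the best loss that a given number of operations can buy. They usually start from the "6ND" rule, which up to a constant reads
$$\text{compute }(f)=\text{samples }(n)\times\text{parameters }(d).\tag{1}$$
Paquette et al. [1] solved the resulting allocation problem for one-pass SGD on power-law random features (PLRF). They suggested that other algorithms could change the exponents, and later work confirmed this [4, 5].

Rule (1) is itself a restriction on the algorithm: it assumes that every parameter meets every sample. Dropout, pruning, model growth and expert routing all violate it. We therefore ask: *if we pay only for the features that are actually evaluated, what is the best possible scaling law?*

**Main contributions.** We answer this question above the high-dimensional line $2\alpha=1$. The results hold for the random model itself and for the fixed target of [1]. No deterministic equivalent is used.

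*A limit for all learners.* Every learner has loss $\gtrsim(f\log f)^{-\eta}$, with $\eta$ given in (4), and loss $\lesssim f^{-\eta}$ is achievable. For $\alpha\le1$ and $\beta>\frac12$ the lower bound is attained, including its logarithm (Theorem 3.1).

*Dense training is suboptimal.* For $\alpha\le 1$, no learner obeying (1) has an exponent above $2\alpha/(1+\alpha)$ (Theorem 3.2). At $(\alpha,\beta)=(0.6,2)$, the SGD exponent of [1] is $0.58$, the dense limit is $0.75$, and the optimum is $0.84$. Constant-step SGD, applied sparsely, already reaches $0.81$.

*The square-root rule fails.* For $\alpha<1$ and $\beta>\frac12$, the optimal exponent requires $f^{2\beta/(2\beta+1)-o(1)}$ parameters, which is polynomially more than $f^{1/2}$ (Theorem 3.3).

**Related work.** Improved exponents on this model have come from momentum [4], sign updates [5] and learning-rate schedules [6]. All these methods obey (1). The best exponents we know under (1) follow from the ridge regression rates of Defilippis et al. [7], if the linear solve is not charged. The ensemble rates of Ruben et al. [8] give the same exponents. For $\alpha<1$ both stop at $2\alpha/(1+\alpha)$, however smooth the target is.

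The closest lower bounds concern a restricted class of optimizers [9] or worst-case kernel matrices [10, 11]. Ours hold for a single, known distribution. Appendix A gives details and credits the techniques we use.

### 1.1 Problem Setup: Learners on Power-Law Random Features

**Assumption 1 (Data and labels).** Let $\alpha>\frac12$, $\beta\ne\frac12$ and $\rho:=2\alpha+2\beta-1>0$. For $l\ge1$ set $\lambda_l=l^{-2\alpha}$ and $b_l=l^{-\beta}$, and let $D=\operatorname{diag}(\lambda_l)$. A sample is $x=D^{1/2}z$, where $z$ has iid $N(0,1)$ entries. Its label is $y=\langle x,b\rangle$. The features are $\phi_j(x)=\langle x,w_j\rangle$, where the columns $w_j$ of $W$ have iid $N(0,1)$ entries.

This is the model of [1] with ambient dimension $v=\infty$, and with the normalization of $W$ absorbed into the parameters. Put $u=D^{1/2}b$ and $a_j=D^{1/2}w_j$. Then $u_l^2=l^{-1-\rho}$, $y=\langle z,u\rangle$ and $\phi_j(x)=\langle z,a_j\rangle$.

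**Definition 1.1 (Learners).** A learner with budget $f$ and width $d\le f$ knows $\alpha$ and $\beta$, and sees the labels of an infinite iid stream $x_1,x_2,\dots$. It requests at most $f$ values $\phi_j(x_i)$ with $j\le d$. Each request may depend on the labels, the earlier answers and a random seed. It then outputs a measurable predictor $\hat y:\mathbb R^d\to\mathbb R$. Its loss is
$$\mathscr P=\mathbb E\big(\hat y(\phi_1(x),\dots,\phi_d(x))-y\big)^2,$$
averaged over $W$, training and a fresh sample $x$.

The learner is *oblivious* if its requests are fixed in advance. It is *dense* if they form a fixed rectangle $\{i\le n,\ j\le d\}$ with $nd\le f$.

Like SGD in [1], a learner accesses the inputs and $W$ only through feature values and labels. Reusing a value is free, so dense learners include multi-pass and second-order methods. Reading a value or writing a parameter takes an operation, so our lower bounds are also lower bounds on flops.

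**Main goal.** Let $\mathscr P_{\rm all}(f)\le\mathscr P_{\rm obl}(f)\le\mathscr P_{\rm dense}(f)$ be the infimum of the loss over each class. A second argument $d$ fixes the width. We seek the exponent $\eta$ of $\mathscr P_{\rm all}$ and the smallest $\xi$ such that width $f^{\xi}$ attains it.

**Notation.** Constants in $\lesssim,\gtrsim,\asymp$, and those written $c$ or $C$, depend only on $\alpha$ and $\beta$. The budget is large. The number of requests involving feature $j$ is $n_j$.

## 2 Learning Dynamics of Sparse Training

A linear predictor $\sum_j\theta_j\phi_j$ has *residual* $e=u-\sum_j\theta_ja_j$ and population loss $\|e\|^2$. Fix a block size $m$ and a constant integer $q$ with $4\alpha q>\rho$. Our learner is built in three steps.

1. A *stage* draws $m$ fresh features and $2m+1$ fresh samples. It fits the current prediction errors by least squares on the new features, and adds the fit to the predictor.
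2. A *chain* runs $q$ stages. A *plain* chain starts from zero. A *screened* chain starts from $m$ features selected for their alignment with the target (Lemma B.3).
3. The learner averages $L$ chains that use disjoint features and samples.

**Proposition 2.1 (Loss of the average).** Let $\beta>\frac12$. The learner makes $O(Lm^2)$ requests, and
$$\mathscr P\lesssim m^{-\rho}+\frac{m^{-2\alpha}}{L}\qquad\text{with plain chains},\tag{2}$$
$$\mathscr P\lesssim m^{-\rho}+\frac{m^{-2\alpha}}{L\log m}\qquad\text{with screened chains}.\tag{3}$$
With plain chains it is oblivious and has width $qLm$.

The first term is the part of the target beyond mode $m$, the analogue of $\mathscr F_{pp}$ in [1]. The second is the distortion caused by the embedding, the analogue of $\mathscr F_{ac}$. A single stage leaves a squared bias of order $m^{-4\alpha}$ on the leading modes, and averaging cannot remove it. Repeating the stage raises that bias to the power $q$ and increases the variance by only a constant factor.

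## 3 The 3+1 Phases

Define
$$\eta=\begin{cases}\rho/2,&\beta<\frac12\quad\text{(Phase A)},\\[2pt] \alpha,&\beta>\frac12,\ \alpha\ge1\quad\text{(Phase B)},\\[2pt] \rho/(2\beta+1),&\beta>\frac12,\ \alpha<1\quad\text{(Phase C)}.\end{cases}\tag{4}$$
The last two formulas agree at $\alpha=1$.

### 3.1 Compute-optimal Curves

**Theorem 3.1 (Optimal curve).** Under Assumption 1,
$$(f\log f)^{-\eta}\lesssim\mathscr P_{\rm all}(f)\le\mathscr P_{\rm obl}(f)\asymp f^{-\eta}.$$
If $\alpha\le1$ and $\beta>\frac12$, then $\mathscr P_{\rm all}(f)\asymp(f\log f)^{-\eta}$.

**Theorem 3.2 (Dense barrier).** A learner that uses only the first $n\ge1$ samples has loss $\gtrsim n^{-4\alpha}$. A dense learner has loss $\gtrsim n^{-4\alpha}+d^{-1}n^{1-2\alpha}$. Consequently, for $\alpha\le1$,
$$\mathscr P_{\rm dense}(f)\gtrsim f^{-2\alpha/(1+\alpha)}.$$

In Phase C,
$$\eta-\frac{2\alpha}{1+\alpha}=\frac{(1-\alpha)(2\beta-2\alpha-1)}{(1+\alpha)(2\beta+1)},$$
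so every dense learner is polynomially suboptimal when $\beta>\alpha+\frac12$.

**Theorem 3.3 (Joint law in compute and width).** Let $\alpha\le1$, $\beta>\frac12$ and $1\le d\le f$. Then
$$\mathscr P_{\rm obl}(f,d)\asymp f^{-\eta}+d^{-1}(f/d)^{1-2\alpha}+d^{-2\alpha},$$
and $\mathscr P_{\rm all}(f,d)\gtrsim\mathscr P_{\rm obl}(f,d)/\log f$.

| Phase | SGD [1] | Best dense | Optimal $\eta$ | Width $\xi$ |
|---|---|---|---|---|
| A | $\frac{\rho}{2\alpha+1}$ | $\frac\rho2$ | $\frac\rho2$ | $\frac12$ |
| B | $\min\{\frac{\rho}{\rho+1},1-\frac1{4\alpha}\}$ | $\alpha$ | $\alpha$ | $\frac12$ |
| Ca: $\beta\le\alpha+\frac12$ | $\min\{\frac{\rho}{\rho+1},1-\frac1{4\alpha}\}$ | $\frac{\rho}{2\beta+1}$ † | $\frac{\rho}{2\beta+1}$ | $\frac{2\beta}{2\beta+1}$ |
| Cb: $\beta>\alpha+\frac12$ | $1-\frac1{4\alpha}$ | $\frac{2\alpha}{1+\alpha}$ † | $\frac{\rho}{2\beta+1}$ | $\frac{2\beta}{2\beta+1}$ |

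*Table 1. Loss and width exponents. For entries marked †, we prove that dense learners cannot do better, and attainment comes from the rates of [7].*

**Phases A and B. Capacity constrained.** Least squares with about $\sqrt f$ samples and features is optimal up to a logarithmic factor. The exponent of SGD can be improved, but sparsity gives no further improvement.

**Phase Ca. Distortion constrained.** Extra features are worth adding even if each is evaluated on few samples, because their distortions average out.

**Phase Cb. Sparsity required.** Consider a learner with loss $f^{-\eta+o(1)}$ that uses $n$ samples of the stream. Theorems 3.2 and 3.3 force $n\ge f^{\eta/(4\alpha)-o(1)}$ and $d\ge f^{\xi-o(1)}$. The fraction of sample–feature pairs that it evaluates is therefore at most
$$\frac f{nd}\le f^{-\frac{2\beta-2\alpha-1}{4\alpha(2\beta+1)}+o(1)}.$$
Optimal training must become polynomially sparser as compute grows. Empirical laws for mixtures of experts also favor sparsity at fixed compute [12], although the architecture there is different.

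**Counting all arithmetic.** The gains survive when the remaining computation is charged.

**Proposition 3.4.**

(a) If $\alpha<2$, population loss $O(f^{-\eta})$ is achieved with probability at least $0.9$ in $f(\log f)^{O(1)}$ arithmetic operations.

(b) Let $\beta>\frac12$, and replace least squares in each stage by averaged one-pass SGD with a constant step. With $O(f)$ operations, the expected loss is $O(f^{-\rho/(\rho+1)})$, conditionally on an event for $W$ of probability $1-o(1)$.

Part (b) extends the Phase II exponent of [1] across all of their Phase III. It beats every dense learner when $\rho(1-\alpha)>2\alpha$.

**Conclusion.** Above the high-dimensional line, $\eta$ is the limit of what training algorithms can achieve on the PLRF, and in Phase Cb reaching it requires abandoning (1). We leave open the logarithmic factor in Phase A and for $\alpha>1$, and near-linear arithmetic for $\alpha\ge2$. We do not treat $2\alpha<1$, where the task in [1] changes with the width.

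## References

[1] E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. arXiv:2405.15074.

[2] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.

[3] J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556.

[4] D. Ferbach, K. Everett, G. Gidel, E. Paquette, C. Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098.

[5] J. Kim, D. Song, C. Yun. Scaling laws of signSGD in linear regression: when does it outperform SGD? arXiv:2603.02069.

[6] B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.

[7] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.

[8] B. Ruben, W. Tong, H. Chaudhry, C. Pehlevan. No free lunch from random feature ensembles: scaling laws and near-optimality conditions. arXiv:2412.05418.

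[9] H. Wan, C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.

[10] N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. arXiv:1411.1158.

[11] M. Fernandez, D. Woodruff, T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394.

[12] S. Abnar et al. Parameters vs FLOPs: scaling laws for optimal sparsity for mixture-of-experts language models. 2025.

[13] P. Bühlmann, B. Yu. Boosting with the $L_2$ loss: regression and classification. *JASA*, 2003.

[14] R. Gower, P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.

[15] L. Breiman. Using iterated bagging to debias regressions. *Machine Learning*, 2001.

[16] B. Dai et al. Scalable kernel methods via doubly stochastic gradients. *NeurIPS*, 2014.

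[17] A. Sinha, J. Duchi. Learning kernels with random features. *NeurIPS*, 2016.

[18] N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

[19] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory*, 2013.

[20] M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.

[21] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

---

# Supplementary material

**Outline.** Appendix A discusses earlier work, and Appendix B analyzes the sparse learner. Appendices C and D prove the lower bounds for adaptive learners, with the main argument in Appendix D. Appendix E proves the bound in terms of samples. Appendix F assembles the results of Section 3.

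## A Additional Related Work

**Rates.** In our notation, for $\beta>\frac12$, $d\ge n$ and noiseless labels, the ridge regression exponents of [7] correspond to the loss
$$n^{-\min\{\rho,4\alpha\}}+d^{-1}n^{1-2\alpha}.$$
Minimizing under $nd=f$ gives the entries marked † in Table 1. For $L$ ridge models of width $m$ with ample data, the rate in [8] is $m^{-\min\{\rho,4\alpha\}}+m^{-2\alpha}/L$. Even at cost $m^2$ per model, it gives the same exponents. The "no free lunch" theorem of [8] fixes the total width, so it does not conflict with a gain at fixed compute. Our proofs use neither result.

**Techniques.** Removing saturation by refitting residuals is classical in boosting [13]. Our stages are random projections in the sense of [14], and Breiman [15] combined averaging with refitting. The screening step combines doubly stochastic gradients [16] with the idea of scoring random features against the target [17]. The SGD inequality in Lemma B.2 follows the pattern of [18]. Step 1 of Appendix D adapts the use of Assouad's method for adaptive sensing in [19]. The fast solver is that of [20].

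**Standard facts.** We use the following without further comment.

- The singular values of a $k\times s$ standard Gaussian matrix, $s\le k$, lie within $\sqrt s+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [21].
- If $S$ is a standard $s\times s$ Wishart matrix with $k$ degrees of freedom, then $\|h\|^2/\langle h,S^{-1}h\rangle\sim\chi^2_{k-s+1}$ for fixed $h\neq0$. For $k>s+1$, $\mathbb ES^{-1}=I/(k-s-1)$.
- For probability laws $Q,Q'$, we have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\int\min(dQ,dQ')\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ [22].

## B Analysis of the Sparse Learner

Put $\omega_l=\min\{1,(l/m)^{2\alpha}\}$ and $\|e\|_\omega^2=\sum_l\omega_le_l^2$. Direct summation gives
$$\|u\|_\omega^2\lesssim m^{-\min\{2\alpha,\rho\}},\qquad \sum_l\omega_l^{2q}u_l^2\lesssim m^{-\rho}.\tag{5}$$
The second bound uses $4\alpha q>\rho$.

For the features of one stage, write
$$A=(a_1,\dots,a_m),\qquad K=AA^\top/m,\qquad R=(I+m^{2\alpha}K)^{-1}.$$
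The law of $A$ is invariant under changing the sign of any row. Hence the expectation of any bounded function of $K$ is diagonal. We take $m$ large throughout.

**Lemma B.1.** $\mathbb ER_{ll}\lesssim\omega_l$.

*Proof.* Since $R\preceq I$, assume $l\le m':=\lfloor m/2\rfloor$. With $\delta_l$ the $l$th coordinate vector,
$$R_{ll}=\min_\theta\big\{\|A\theta-\delta_l\|^2+m^{1-2\alpha}\|\theta\|^2\big\}.$$
Take the minimum-norm $\theta$ for which the first $m'$ coordinates of $A\theta-\delta_l$ vanish. Then $\mathbb E\|\theta\|^2=l^{2\alpha}/(m-m'-1)$. The other rows of $A$ are independent of $\theta$, so
$$\mathbb E\|A\theta-\delta_l\|^2=\mathbb E\|\theta\|^2\sum_{i>m'}\lambda_i\lesssim m^{1-2\alpha}\,\mathbb E\|\theta\|^2.$$
Both terms are therefore $\lesssim(l/m)^{2\alpha}$ in expectation. ∎

An *SGD stage* uses the features $\phi_j/\sqrt m$ and the step $\gamma=1/(12\operatorname{Tr}D)$. It starts at $\theta_0=0$, runs $r=\lceil m^{2\alpha}/\gamma\rceil$ steps on fresh samples, and returns the average of $\theta_0,\dots,\theta_{r-1}$. For these stages we condition on $\operatorname{Tr}K\le2\operatorname{Tr}D$. By Bernstein's inequality, this event has probability at least $1-e^{-cm}$.

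**Lemma B.2 (One stage).** A stage of either kind maps a residual $e$ to a residual $e'$ with
$$\mathbb E[e'\mid e]=Me,\qquad\mathbb E[\|e'\|^2\mid e]\lesssim\|e\|_\omega^2,$$
where $M$ is deterministic and diagonal, and $0\le M_{ll}\lesssim\omega_l$.

*Proof.* Consider least squares first. Let $P$ be the orthogonal projection onto the range of $A$. The stage regresses $\langle z,e\rangle$ on $A^\top z$. The unexplained part $\langle z,(I-P)e\rangle$ is Gaussian and independent of the regressors. The fit is thus unbiased, and the inverse Wishart mean gives
$$\mathbb E[e'\mid e,A]=(I-P)e,$$
$$\mathbb E[\|e'\|^2\mid e,A]=\Big(1+\frac{m}{(2m+1)-m-1}\Big)\|(I-P)e\|^2=2\langle e,(I-P)e\rangle.$$
Since $0\preceq I-P\preceq R$, Lemma B.1 proves the claim.

For SGD, let $e_t=e-A\theta_t/\sqrt m$ and condition on $e,A$. Then $\mathbb Ee_t=(I-\gamma K)^te$. For $s\in[0,1]$,
$$0\le\frac1r\sum_{t<r}(1-s)^t\le\frac2{1+rs}.$$
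So the mean of $e'$ is a function of $K$, lying between $0$ and $2R$, applied to $e$.

Fix any $\theta^\circ$, with residual $e^\circ$. Gaussian fourth moments give
$$\begin{aligned}\mathbb E[\|\theta_{t+1}-\theta^\circ\|^2\mid\theta_t]&\le\|\theta_t-\theta^\circ\|^2-2\gamma\langle e_t,e_t-e^\circ\rangle+3\gamma^2\operatorname{Tr}K\,\|e_t\|^2\\&\le\|\theta_t-\theta^\circ\|^2-\tfrac\gamma2\|e_t\|^2+\gamma\|e^\circ\|^2.\end{aligned}$$
Summing over $t$ and using convexity,
$$\mathbb E\|e'\|^2\le2\min_{\theta^\circ}\Big\{\|e^\circ\|^2+\frac{\|\theta^\circ\|^2}{\gamma r}\Big\}\le2\langle e,Re\rangle.$$
Conditioning on the trace preserves the sign symmetry and at most doubles $\mathbb ER_{ll}$. Lemma B.1 finishes the proof. ∎

**Lemma B.3 (Screening).** Let $\beta>\frac12$. With $O(m^2)$ requests one can construct a predictor on $m$ features whose residual $e_0$ satisfies
$$|\mathbb Ee_{0,l}|\le u_l\ \text{ for all }l,\qquad\mathbb E\|e_0\|_\omega^2\lesssim\frac{m^{-2\alpha}}{\log m}.$$

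*Proof.* Let $T=\lfloor m^{1/4}\rfloor$ and $N=T^2$. Note that $b\in\ell^2$.

*A probe for the target.* Set $\hat b_0=0$. For each $t<T$, draw $N$ fresh pairs $(x_i,w_i)$ and put
$$\hat b_{t+1}=\hat b_t+\frac1N\sum_{i=1}^Nx_i\big(y_i-\langle x_i,w_i\rangle\langle w_i,\hat b_t\rangle\big).$$
The learner stores $\hat b_t$ by its coefficients on at most $T^3$ samples. Evaluating $\langle w,\hat b_t\rangle$ costs at most $T^3$ requests, so the whole recursion costs $O(T^6)\le O(m^2)$.

Given $\hat b_t$, the summands are iid, with mean $D(b-\hat b_t)$ and second moment $\lesssim1+\|b-\hat b_t\|^2$. Hence $\mathbb E(b-\hat b_t)=(I-D)^tb$. Since $0\preceq I-D\preceq I$, orthogonality of the noise increments gives
$$\mathbb E\|b-\hat b_t\|^2\le\|(I-D)^tb\|^2+\frac CN\sum_{s<t}\big(1+\mathbb E\|b-\hat b_s\|^2\big).$$
By induction the left side is $O(1)$ for $t\le T$, so the last term is $O(1/T)$. Splitting the coordinates at $l=T^{1/(4\alpha)}$ shows that $\|(I-D)^Tb\|^2\lesssim T^{-c}$. Thus $\hat b:=\hat b_T$ satisfies
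$$\mathbb E\|b-\hat b\|^2\lesssim m^{-c}.$$

*Selection.* Draw $m$ groups of $T$ fresh features. In group $j$, keep the feature $w^{(j)}$ that maximizes $|\langle w,\hat b\rangle|$. This costs at most $mT^4\le m^2$ requests.

Let $Y^2$ be the maximum of $T$ independent $\chi_1^2$ variables. Then $\chi:=\mathbb EY^2\asymp\log m$ and $\mathbb EY^4\lesssim\chi^2$. Give $w^{(j)}$ the coefficient $\theta_j=\langle w^{(j)},\hat b\rangle/(m\chi)$.

Selection does not affect the component of $w^{(j)}$ orthogonal to $\hat b$. So, given $\hat b$, the sequence $\sum_j\theta_jw^{(j)}$ has mean $\hat b$ and covariance at most
$$\frac Cm\hat b\hat b^\top+\frac{\|\hat b\|^2}{m\chi}I.$$
The residual is $e_0=D^{1/2}(b-\sum_j\theta_jw^{(j)})$. Its mean is $(I-D)^Tu$, which proves the first claim. Finally, $\omega_l\lambda_l\le m^{-2\alpha}$ and $\sum_l\omega_l\lambda_l\lesssim m^{1-2\alpha}$, so
$$\mathbb E\|e_0\|_\omega^2\lesssim m^{-2\alpha}\big(m^{-c}+m^{-1}+\chi^{-1}\big).\qquad∎$$

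**Proof of Proposition 2.1.** A chain starts from $e_0=u$ or from the residual of Lemma B.3. By Lemma B.2 and (5), its final residual satisfies
$$\|\mathbb Ee_q\|^2=\|M^q\,\mathbb Ee_0\|^2\lesssim m^{-\rho},\qquad\mathbb E\|e_q\|^2\lesssim\mathbb E\|e_0\|_\omega^2.$$
The average of $L$ independent chains has loss at most $\|\mathbb Ee_q\|^2+\mathbb E\|e_q\|^2/L$. This gives (2) and (3). Each stage evaluates at most $(q+1)m$ features on $2m+1$ samples, which gives the cost. ∎

The same proof gives (2) for SGD stages, conditionally on all their trace events, since this conditioning preserves independence between stages.

## C Lower Bounds from One Hidden Direction

Write $\hat f=f$ for an oblivious learner and $\hat f=f\log f$ for a general one. Giving a learner extra information can only reduce the smallest achievable loss.

**Lemma C.1 (Adaptive measurements).** Let $\zeta_j$ be independent standard Gaussian vectors or sequences, independent of some initial information. Observe finitely many values $\langle h_t,\zeta_{j_t}\rangle$, where $j_t$ and $h_t\in\ell^2$ are determined by the past. Let $\Pi_j$ project onto the span of the directions applied to $\zeta_j$. Given all the observations, the $\zeta_j$ are independent with laws $N(\Pi_j\zeta_j,I-\Pi_j)$.

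*Proof.* Induct on the number of observations. Given the past, the next direction is fixed. Its component in the previous span reveals nothing new. Its remaining component, if nonzero, reveals after normalization one standard Gaussian coordinate, independent of all the other unrevealed coordinates. ∎

**Lemma C.2 (Unresolved variance).** Let $J$ contain all integers greater than $k\ge0$, and let $\Pi$ be an orthogonal projection of rank at most $n$ on $\ell^2(J)$. Then
$$\mathbb E\,\|(I-\Pi)D_J^{1/2}z_J\|^{-2}\lesssim(1+k+n)^{2\alpha-1}.$$

*Proof.* By Weyl's inequality, the $i$th eigenvalue of $D_J^{1/2}(I-\Pi)D_J^{1/2}$ is at least $\lambda_{k+n+i}$. With $N=k+n+3$, the squared norm therefore stochastically dominates $\lambda_{2N}\chi_N^2$. Now use $\mathbb E(1/\chi_N^2)=1/(N-2)$. ∎

Fix $k\ge1$, and let a bar denote restriction to the first $k$ coordinates. Let $H$ be a set of features determined by training. Let $g\in\mathbb R^k$ be the projection of $\bar b/\|\bar b\|$ onto the orthogonal complement of $\{\bar w_j:j\in H\}$.

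**Lemma C.3.** Every learner satisfies
$$\mathscr P\gtrsim\|\bar b\|^2\;\mathbb E\,\frac{\|g\|^4}{k^{2\alpha}+\sum_{j\notin H}(1+n_j)^{2\alpha-1}\langle g,\bar w_j\rangle^2}.$$

*Proof.* Reveal all training inputs. After training, reveal $\bar w_j$ for $j\in H$, and then $\langle g,\bar w_j\rangle$ for every $j$. Lemma C.1 applies to the $w_j$. The range of each $\Pi_j$ contains $g$, and $\operatorname{rank}\Pi_j\le n_j+1$ for $j\notin H$.

Assume $g\ne0$ and put $h=D^{-1/2}g$. Decompose the test sample as $z=th/\|h\|+z_\perp$, with $t\sim N(0,1)$, and reveal $z_\perp$. Then
$$\phi_j(x)=t\,\frac{\langle g,\bar w_j\rangle}{\|h\|}+\langle D^{1/2}z_\perp,w_j\rangle,\qquad y=t\,\frac{\langle\bar b,g\rangle}{\|h\|}+\langle z_\perp,u\rangle.$$
Given the revealed information, the terms $\langle D^{1/2}z_\perp,w_j\rangle$ are Gaussian, independent of each other and of $t$. Their variances are
$$V_j=\|(I-\Pi_j)D^{1/2}z_\perp\|^2=\|(I-\Pi_j)D^{1/2}z\|^2.$$
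After the test features are observed, the conditional variance of $y$ is
$$\frac{\langle\bar b,g\rangle^2}{\|h\|^2+\sum_{j\notin H}\langle g,\bar w_j\rangle^2/V_j}.$$
Here $\langle\bar b,g\rangle=\|\bar b\|\|g\|^2$ and $\|h\|^2\le k^{2\alpha}$. Average over $z_\perp$ using Jensen's inequality and Lemma C.2. ∎

**Proposition C.4.**

(a) Every learner has $\mathscr P\gtrsim d^{-\min\{2\alpha,\rho\}}$.

(b) A dense learner has $\mathscr P\gtrsim d^{-1}n^{1-2\alpha}$. If $\alpha\le1$, every learner has $\mathscr P\gtrsim(f/d)^{2-2\alpha}/\hat f$.

(c) If $\alpha\ge1$, every learner has $\mathscr P\gtrsim\hat f^{-\min\{\alpha,\rho/2\}}$.

*Proof.* We use $\|\bar b\|^2k^{-2\alpha}\gtrsim k^{-\min\{2\alpha,\rho\}}$. Also, if $H$ is deterministic and $|H|\le k/2$, rotation invariance gives $\mathbb E\|g\|^2\ge\frac12$, and so $\mathbb E\|g\|^4\ge\frac14$.

(a) Take $k=2d$ and let $H$ contain all the features.

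(b) Take $k=1$ and $H=\emptyset$. Jensen's inequality gives
$$\mathscr P\gtrsim\Big(1+\mathbb E\sum_j(1+n_j)^{2\alpha-1}w_{j,1}^2\Big)^{-1}.$$
The dense case has $n_j=n$. For $\alpha\le1$, concavity gives $\sum_j(1+n_j)^{2\alpha-1}\le d(2f/d)^{2\alpha-1}$. Now use $\mathbb Ew_{j,1}^2=1$ for oblivious learners, and $\mathbb E\max_jw_{j,1}^2\lesssim\log f$ in general.

(c) Take $k=\lceil10\hat f^{1/2}\rceil$ and $H=\{j:n_j>k\}$, and put $s=\lceil f/k\rceil$. Then $|H|\le s\le k/2$. Since $2\alpha-1\ge1$, the weights
$$\Big(\frac{1+n_j}{1+k}\Big)^{2\alpha-1},\qquad j\notin H,\tag{6}$$
lie in $[0,1]$ and sum to at most $2f/k\le2s$.

For an oblivious learner, $H$ and the weights are deterministic, and the $\bar w_j$ with $j\notin H$ are independent of $g$. Given $g$, the denominator in Lemma C.3 has mean $O(k^{2\alpha})$. Jensen's inequality proves the claim.

For a general learner, $s\log f\le k/50$. There are at most $2e^{k/50}$ sets of at most $s$ features. By a union bound, the following hold with probability tending to one:

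- every matrix formed from at most $s$ of the $\bar w_j$ has its singular values in $[\sqrt k/2,2\sqrt k]$;
- $\langle\bar w_j,\bar b\rangle^2\le4\|\bar b\|^2\log f$ for every $j$.

On this event, $1-\|g\|^2\le(4/k)\cdot4s\log f\le\frac12$. The sum of the $\langle g,\bar w_j\rangle^2$ with weights (6) is at most the sum of the $2s$ largest terms, which is at most $8k$. The denominator is again $O(k^{2\alpha})$. ∎

## D Lower Bounds from Hidden Signs

For $\alpha<1$, Proposition C.4(b) gives only $1/\hat f$ when $d=f$. The missing obstruction is that the learner cannot tell how the target is oriented relative to the principal directions of the features. Since $D$ and $b$ are known, we cannot place a prior on either. Instead we introduce a random change of basis that fixes the target exactly.

### D.1 A basis adapted to the target

For large $k$, consider either of the index sets
$$\text{(i)}\ \ J=\{1\}\cup\{k+1,\dots,2k\},\qquad\text{(ii)}\ \ J=\{k,\dots,2k\}.$$
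Let $\nu=u_J/\|u_J\|$ and $\sigma^2=\langle\nu,D_J\nu\rangle$. Let $\nu_1,\dots,\nu_k$ be orthonormal eigenvectors of the compression of $D_J^{-1}$ to $\nu^\perp$, with increasing eigenvalues $\pi_1,\dots,\pi_k$. Put
$$\mu_l=-\langle\nu_l,D_J^{-1}\nu\rangle/\pi_l.$$
If $a\sim N(0,D_J)$, Gaussian conditioning shows that $\langle\nu,a\rangle\sim N(0,\sigma^2)$ and
$$\langle\nu_l,a\rangle=\mu_l\langle\nu,a\rangle+\pi_l^{-1/2}\zeta_l,\tag{7}$$
where the $\zeta_l$ are iid $N(0,1)$ and independent of $\langle\nu,a\rangle$.

**Lemma D.1.** In both cases $\pi_l\asymp k^{2\alpha}$ and $\max_l\mu_l^2\lesssim\|\mu\|^2/k$. Moreover,
$$\big(\sigma^2,\ \|\mu\|^2,\ \|u_J\|^2\big)\asymp\begin{cases}(1,\ k^{-\rho},\ 1)&\text{in case (i)},\\(k^{-2\alpha},\ 1,\ k^{-\rho})&\text{in case (ii)}.\end{cases}$$

*Proof.* The orders of $\sigma^2$ and $\|u_J\|^2$ follow by summation. The regression vector of $a$ on $\langle\nu,a\rangle$ is $D_J\nu/\sigma^2$, so
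$$\|\mu\|^2=\frac{\|D_J\nu\|^2}{\sigma^4}-1=\frac{\operatorname{Var}(\lambda_i)}{(\mathbb E\lambda_i)^2},$$
where $i\in J$ is drawn with probability $\nu(i)^2$. In case (i), this distribution has mass $\asymp k^{-\rho}$ away from $i=1$. In case (ii), every $\nu(i)^2\asymp1/k$. The stated orders of $\|\mu\|^2$ follow.

Write $p_i=i^{2\alpha}$. The equation
$$\sum_{i\in J}\frac{u_i^2}{p_i-\pi}=0\tag{8}$$
has one root in each of the $k$ gaps between consecutive $p_i$, $i\in J$. Each root gives an eigenvector $(D_J^{-1}-\pi)^{-1}\nu$ of the compression. So $\pi_l$ is the root just below $p_{k+l}$.

The eigenvector equation reads $(p_i-\pi_l)\nu_l(i)=-\pi_l\mu_l\nu(i)$. Taking $i=k+l$ and using $|\nu_l(i)|\le1$,
$$|\mu_l|\le\frac{p_i-\pi_l}{\pi_l\,\nu(i)}.\tag{9}$$
In case (ii), $\pi_l\asymp k^{2\alpha}$ and $p_i-\pi_l\lesssim k^{2\alpha-1}$. Hence $|\mu_l|\lesssim k^{-1/2}$.

In case (i), discard all negative terms of (8) except the one with index $1$. This gives
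$$\frac1{p_i}\le\frac1{\pi_l-1}\le\frac{u_i^2}{p_i-\pi_l}+\sum_{i<i'\le2k}\frac{u_{i'}^2}{p_{i'}-p_i}.$$
The last sum is $O(k^{-2\alpha-\rho}\log k)$, which is at most $1/(2p_i)$ for large $k$. Therefore $p_i-\pi_l\le2p_iu_i^2$. It follows that $\pi_l\asymp k^{2\alpha}$, and (9) gives $\mu_l^2\lesssim u_i^2\asymp k^{-1-\rho}$. ∎

### D.2 The main lower bound

**Proposition D.2.** Let $\alpha\le1$. Every learner satisfies $\mathscr P\gtrsim\hat f^{-\rho/2}$. If $\beta>\frac12$, it also satisfies $\mathscr P\gtrsim\hat f^{-\rho/(2\beta+1)}$.

*Proof.* Draw $s$ uniformly from $\{\pm1\}^k$, independently of everything else. Express the $J$-coordinates of all vectors in the basis $(\nu,s_1\nu_1,\dots,s_k\nu_k)$. This changes neither the observations nor the loss.

Write a sample $z$ as $(t,z',z'')$. Here $(t,z')\in\mathbb R\times\mathbb R^k$ are its new $J$-coordinates, and a double prime denotes restriction to $J^c$. Put
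$$\Lambda=\operatorname{diag}(1/\pi_l),\qquad\vartheta=\Lambda^{-1/2}(s_l\mu_l)_{l\le k},\qquad c_j=\langle\nu,a_{j,J}\rangle.$$
By (7),
$$y=\|u_J\|\,t+\langle z'',u''\rangle,\tag{10}$$
$$\phi_j(x)=c_jt+\langle\Lambda^{1/2}z',\psi_j\rangle+\langle D^{1/2}z'',w_j''\rangle,\qquad\psi_j=c_j\vartheta+\zeta_j,\tag{11}$$
where $\zeta_j\sim N(0,I_k)$. The new sample coordinates, the $c_j$, the $\zeta_j$, the $w_j''$ and $s$ are mutually independent.

Reveal the seed, all the $c_j$, and the new coordinates of all training samples. At each request, reveal the last two terms of $\phi_j$ in (11) separately. Call the resulting transcript $\mathcal T$. By (10) and (11), it determines everything the learner has seen.

Let $\Pi_j$ and $\Pi_j''$ project onto the directions in which $\psi_j$ and $w_j''$ were measured. Both have rank at most $n_j$. Define
$$G=\sum_jc_j^2\Pi_j,\qquad\mathcal E=\mathbb E\sum_jc_j^2n_j,\qquad\kappa=k^{2\alpha-1}\|\mu\|^2.$$
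Then $\mathbb E\operatorname{Tr}G\le\mathcal E$, and $\vartheta_l^2\lesssim\kappa$ by Lemma D.1. Also $\mathcal E\lesssim\sigma^2\hat f$. For general learners this follows from $\mathbb E\max_jc_j^2\lesssim\sigma^2\log f$, and it is the only source of a logarithm in this proof.

We will show that, for a small constant $\varepsilon>0$,
$$\kappa\mathcal E\le\varepsilon k\quad\Longrightarrow\quad\mathscr P\gtrsim\|u_J\|^2\|\mu\|^2\asymp k^{-\rho}.\tag{12}$$
This suffices. In case (i), $\kappa\mathcal E\lesssim k^{-2\beta}\hat f$, and we take $k=\lceil C\hat f^{1/(2\beta+1)}\rceil$. In case (ii), $\kappa\mathcal E\lesssim\hat f/k$, and we take $k=\lceil C\hat f^{1/2}\rceil$.

Using fresh randomness, draw $\tilde s$ from the conditional law of $s$ given $\mathcal T$. Let $\tilde\vartheta$ be the corresponding vector, and set $\Delta=\Lambda^{1/2}(\vartheta-\tilde\vartheta)$.

*Step 1: training does not determine the signs.* Apply Gram–Schmidt to the successive directions in which each $\psi_j$ is measured. Given $s$ and the past, a measurement in a new unit direction $h$ has law $N(c_j\langle h,\vartheta\rangle,1)$. The matrices $c_j^2hh^\top$ sum to $G$. The conditional laws of all other observations do not depend on $s$.

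Let $P_s$ be the law of $\mathcal T$ given $s$, and let $s^{(l)}$ be $s$ with coordinate $l$ flipped. The chain rule gives
$$\mathrm{KL}(P_s\|P_{s^{(l)}})=2\vartheta_l^2\,\mathbb E[G_{ll}\mid s].$$
View $\tilde s_l$ as a randomized test between these two laws. Pinsker's and Jensen's inequalities give
$$\Pr(\tilde s_l\ne s_l)\ge\tfrac12\Big(1-\sqrt{\vartheta_l^2\,\mathbb EG_{ll}}\Big).$$
By Lemma D.1 and Cauchy–Schwarz,
$$\mathbb E\|\Delta\|^2=4\sum_l\mu_l^2\Pr(\tilde s_l\ne s_l)\ge2\|\mu\|^2-C\frac{\|\mu\|^2}k\sqrt{k\kappa\mathcal E}\ge\|\mu\|^2$$
when $\varepsilon$ is small. Since $\|\Delta\|^2\le4\|\mu\|^2$,
$$\Pr\big(\|\Delta\|^2\ge\tfrac12\|\mu\|^2\big)\ge\tfrac18.\tag{13}$$

*Step 2: the two draws nearly agree in the measured directions.* The transcript determines
$$\sum_jc_j\Pi_j\psi_j=G\vartheta+Z,\qquad\text{where }Z=\sum_jc_j\Pi_j\zeta_j.$$
In the Gram–Schmidt representation, $Z$ is a sum of martingale increments $c_jh\langle h,\zeta_j\rangle$. Hence $\mathbb E\|Z\|^2=\mathbb E\operatorname{Tr}G\le\mathcal E$.

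The estimator $\hat\vartheta=(G+\kappa^{-1}I)^{-1}(G\vartheta+Z)$ is a function of $\mathcal T$, and
$$\hat\vartheta-\vartheta=(G+\kappa^{-1}I)^{-1}(Z-\vartheta/\kappa).$$
Therefore
$$\mathbb E\|G^{1/2}(\hat\vartheta-\vartheta)\|^2\le\kappa\,\mathbb E\|Z-\vartheta/\kappa\|^2\le2\kappa\mathcal E+2\|\vartheta\|^2/\kappa\lesssim k.$$
The pairs $(\mathcal T,s)$ and $(\mathcal T,\tilde s)$ have the same law, so the same bound holds for $\tilde\vartheta$. Thus
$$\mathbb E\sum_jc_j^2\|\Pi_j(\vartheta-\tilde\vartheta)\|^2\lesssim k.\tag{14}$$

*Step 3: the test features do not separate the two draws.* Let $(t,z',z'')$ now be the test sample. Put
$$o_s=\langle\Lambda^{1/2}z',\vartheta\rangle,\qquad\tau=t+o_s,$$
and reveal $z'$, $z''$ and $\tau$. By (11),
$$\phi_j(x)=c_j\tau+\langle\Lambda^{1/2}z',\zeta_j\rangle+\langle D^{1/2}z'',w_j''\rangle.$$
Let $Q_s$ be the law of $(\tau,\phi_1(x),\dots,\phi_d(x))$ given $(\mathcal T,z',z'',s)$. Under $Q_s$ we have $\tau\sim N(o_s,1)$.

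Apply Lemma C.1 conditionally on $s$, noting that $\Pi_j\zeta_j=\Pi_j\psi_j-c_j\Pi_j\vartheta$. It shows that, given $\tau$, the test features are independent Gaussians. The mean of feature $j$ depends on $s$ only through the term $-c_j\langle\Lambda^{1/2}z',\Pi_j\vartheta\rangle$. Its variance does not depend on $s$ and is at least
$$V_j=\|(I-\Pi_j'')D^{1/2}z''\|^2.$$
Consequently,
$$\mathrm{KL}(Q_s\|Q_{\tilde s})\le\frac12\langle z',\Delta\rangle^2+\sum_j\frac{c_j^2\,\langle z',\Lambda^{1/2}\Pi_j(\vartheta-\tilde\vartheta)\rangle^2}{2V_j}.$$
The vectors $z'$ and $z''$ are independent of each other and of $(\mathcal T,s,\tilde s)$. Lemmas C.2 and D.1 give
$$\mathbb E\,\mathrm{KL}(Q_s\|Q_{\tilde s})\lesssim1+k^{-2\alpha}\,\mathbb E\sum_jc_j^2(k+n_j)^{2\alpha-1}\|\Pi_j(\vartheta-\tilde\vartheta)\|^2.$$
By (14), the features with $n_j\le k$ contribute $O(1)$. For $n_j>k$, the assumption $\alpha\le1$ gives $(k+n_j)^{2\alpha-1}\lesssim n_jk^{2\alpha-2}$. Since $\|\vartheta-\tilde\vartheta\|^2\lesssim k\kappa$, these features contribute $O(\kappa\mathcal E/k)=O(1)$. Hence
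$$\mathbb E\,\mathrm{KL}(Q_s\|Q_{\tilde s})\le C_1.\tag{15}$$

*Step 4: the two draws give different labels.* By (10), $y=\|u_J\|(\tau-o_s)+\langle z'',u''\rangle$. So the prediction yields an estimator
$$\hat o=\tau-\frac{\hat y-\langle z'',u''\rangle}{\|u_J\|},\qquad\text{with}\quad\mathscr P=\|u_J\|^2\,\mathbb E(\hat o-o_s)^2.$$
This estimator is a function of $\mathcal T,z',z'',\tau$ and the test features. Given $(\mathcal T,z',z'')$, the draws $s$ and $\tilde s$ are exchangeable, and $o_s-o_{\tilde s}=\langle z',\Delta\rangle$. Therefore
$$\begin{aligned}\mathbb E(\hat o-o_s)^2&=\frac12\,\mathbb E\Big[\int(\hat o-o_s)^2dQ_s+\int(\hat o-o_{\tilde s})^2dQ_{\tilde s}\Big]\\&\ge\frac14\,\mathbb E\Big[\langle z',\Delta\rangle^2\int\min(dQ_s,dQ_{\tilde s})\Big]\\&\ge\frac18\,\mathbb E\Big[\langle z',\Delta\rangle^2e^{-\mathrm{KL}(Q_s\|Q_{\tilde s})}\Big].\end{aligned}$$
By (13), $\langle z',\Delta\rangle^2\ge\|\mu\|^2/8$ with probability at least $1/16$. By (15), the divergence exceeds $32C_1$ with probability at most $1/32$. The last expectation is thus $\gtrsim\|\mu\|^2$, which proves (12). ∎

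## E A Lower Bound in Terms of Samples

**Proposition E.1.** A learner that uses only $x_1,\dots,x_n$ has $\mathscr P\gtrsim n^{-4\alpha}$, whatever its width and budget.

*Proof.* We construct a reflection that fixes the training inputs and changes the test label.

Let $J=\{n+1,\dots,3n\}$. Let $h$ be the minimum-norm vector supported on $\{1\}\cup J$ with
$$h_1=1,\qquad\langle h_J,D_J^{-1}u_J\rangle=0,\qquad\langle h,z_i\rangle=0\quad(i\le n).$$
Then $h_J$ is the minimum-norm solution of $n$ Gaussian equations in dimension $2n-1$, with an independent standard Gaussian right side. So $\|h_J\|^2$ is a ratio of two independent $\chi_n^2$ variables. It lies in $[\frac12,2]$ with probability bounded below uniformly in $n$. Condition on training inputs for which this holds.

Put $g=D^{-1/2}h$, $\hat g=g/\|g\|$ and $S=I-2\hat g\hat g^\top$. Then
$$Sx_i=x_i,\qquad\langle b,g\rangle=1,\qquad\|g\|^2\asymp n^{2\alpha},$$
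$$\langle\hat g,D\hat g\rangle\langle\hat g,D^{-1}\hat g\rangle=\frac{\|h\|^2\|D^{-1}h\|^2}{\|g\|^4}\lesssim1.\tag{16}$$

The matrix $SW$ has the same law as $W$ and gives the same training features. Hence the prediction has the same conditional law at the test inputs $x$ and $Sx$. Their labels differ by $2\langle h,z\rangle/\|g\|^2$. Writing $\mathscr L(x)$ for the conditional mean squared error at $x$, we obtain
$$\mathscr L(x)+\mathscr L(Sx)\ge\frac{2\langle h,z\rangle^2}{\|g\|^4}.$$

The reflection acts on finitely many coordinates and preserves Lebesgue measure there. The ratio of the Gaussian densities at $Sx$ and $x$ is $e^{-U(x)}$, where
$$U(x)=2\langle\hat g,x\rangle^2\langle\hat g,D^{-1}\hat g\rangle-2\langle\hat g,x\rangle\langle D^{-1}\hat g,x\rangle.$$
By (16) and Cauchy–Schwarz, $\mathbb E|U|\lesssim1$. So $|U|\le C$ and $|\langle h,z\rangle|\ge\frac12$ hold together with probability at least $\frac12$. A change of variables now gives
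$$2\,\mathbb E\mathscr L(x)=\mathbb E\big[\mathscr L(x)+e^{-U(x)}\mathscr L(Sx)\big]\gtrsim\|g\|^{-4}\asymp n^{-4\alpha}.\qquad∎$$

## F Compute-optimal Curves

**Proof of Theorem 3.1.** Propositions C.4(c) and D.2 give $\mathscr P\gtrsim\hat f^{-\eta}$ in every phase. This proves the lower bounds for both general and oblivious learners.

In Phases A and B, use one least-squares stage with $m=\lfloor c\sqrt f\rfloor$. This learner is dense. By Lemma B.2 and (5), its loss is $\lesssim m^{-\min\{2\alpha,\rho\}}\asymp f^{-\eta}$.

For $\alpha\le1$ and $\beta>\frac12$, take $L=\lfloor cf/m^2\rfloor$. With plain chains and $m\asymp f^{1/(2\beta+1)}$, both terms in (2) have order $f^{-\eta}$. With screened chains and $m\asymp(f\log f)^{1/(2\beta+1)}$, both terms in (3) have order $(f\log f)^{-\eta}$. In each case $L\to\infty$ because $2\beta+1>2$. Every feature used is requested at least once, so the width is at most $f$. ∎

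**Proof of Theorem 3.2.** The first two claims follow from Propositions E.1 and C.4(b). With $d\le f/n$, they give
$$\mathscr P\gtrsim n^{-4\alpha}+n^{2-2\alpha}/f.$$
If $n\le f^{1/(2+2\alpha)}$, the first term is at least $f^{-2\alpha/(1+\alpha)}$. Otherwise the second term is, since $\alpha\le1$. ∎

**Proof of Theorem 3.3.** The three lower bounds are Propositions D.2, C.4(b) and C.4(a). Since $\eta\le1$, each loses at most a factor $\log f$ for general learners.

If $d\le\sqrt f$, one stage with $m=\lfloor cd\rfloor$ has loss $O(d^{-2\alpha})$. For bounded $d$, the zero predictor suffices.

If $d>\sqrt f$, put $m_0=\max\{f^{1/(2\beta+1)},f/d\}$, which is at most $\sqrt f$. Use $L=\lfloor f/m_0^2\rfloor$ plain chains with $m=\lfloor cm_0\rfloor$. For small $c$, this respects both the budget and the width. By (2),
$$\mathscr P\lesssim m_0^{-\rho}+m_0^{2-2\alpha}/f\lesssim f^{-\eta}+d^{-1}(f/d)^{1-2\alpha}.\qquad∎$$

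For $\alpha<1$, the term $d^{-1}(f/d)^{1-2\alpha}$ is $O(f^{-\eta})$ exactly when $d\gtrsim f^{2\beta/(2\beta+1)}$. Together with Proposition C.4(a), this gives the last column of Table 1.

**Proof of Proposition 3.4.** (a) We use the following case of [20, Theorem 3]. Let $X\in\mathbb R^{n\times m}$ have full column rank and polynomially bounded condition number. Suppose that, for a constant $p>\frac12$,
$$\frac1{m-1}\sum_{i>1}\Big(\frac{\sigma_i(X)}{\sigma_m(X)}\Big)^p=O(1).$$
Let $\theta^*$ solve a least-squares problem with matrix $X$. Then, with high probability, one can find $\theta$ with $\|X(\theta-\theta^*)\|\le\epsilon\|X\theta^*\|$ in $\tilde O((nm+m^2)\log(1/\epsilon))$ operations.

The matrix of a stage has the law of $\Gamma(A^\top A)^{1/2}$, where $\Gamma$ is an independent $(2m+1)\times m$ standard Gaussian matrix. With probability $1-O(me^{-cm})$, the following hold:

- all singular values of $\Gamma$ have order $\sqrt m$;
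- $\sigma_m(A)\gtrsim m^{1/2-\alpha}$, by keeping only the first $2m$ rows;
- $\sigma_i(A)\lesssim(m\lambda_i)^{1/2}+(\sum_{l\ge i}\lambda_l)^{1/2}\lesssim\sqrt m\,i^{-\alpha}$ for all $i\le m$, by deleting the first $i-1$ rows and applying Chevet's inequality with Gaussian concentration.

Thus $\sigma_i(X)/\sigma_m(X)\lesssim(m/i)^\alpha$. The hypothesis holds for any $p\in(\frac12,\frac1\alpha)$, and this interval is nonempty because $\alpha<2$.

Run the oblivious learner of Theorem 3.1 with this solver. Repeat each solve $O(\log f)$ times and keep the best fit, so that all solves succeed with probability $1-o(1)$. With probability $1-o(1)$, all label vectors, feature matrices, stage pseudoinverses and matrices $A$ also have norm at most $f^C$. A chain has a constant number of stages, so the final residual differs from the exact one by at most $f^{C'}\epsilon$ in norm. Take $\epsilon=f^{-C'-\eta}$ and apply Markov's inequality to the exact learner. The total cost is $\tilde O(Lm^2)=\tilde O(f)$.

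(b) A chain of SGD stages costs $O(m^{2\alpha+1})$ operations. Take $m\asymp f^{1/(\rho+1)}$ and $L\asymp m^{2\beta-1}$. The total cost is $O(f)$, and both terms in (2) have order $f^{-\rho/(\rho+1)}$. The trace events hold simultaneously with probability at least $1-qLe^{-cm}=1-o(1)$. ∎
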